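# The price of beating the Rademacher rate in discrepancy-based approximate Bayesian computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) with a bounded integral probability semimetric of vanishing Rademacher complexity is known to concentrate within $\varepsilon^*$ plus a remainder of the data generating process. Here $\varepsilon^*$ is the misspecification level, and the remainder is governed by that complexity. A classical argument makes the remainder of order $n^{-1/2}$ on finite models, but replaces $\varepsilon^*$ by $3\varepsilon^*$. We determine the least inflation of $\varepsilon^*$ that can buy a polynomially faster rate, for i.i.d. data and for guarantees that are uniform over data generating processes and over models of each finite size. Let $\alpha<1/2$ be the decay exponent of the Rademacher complexity, and put $p=1/(1-\alpha)$. We identify a constant $K_p$, decreasing continuously from $K_1=3$ to $K_2=1$, such that for every such discrepancy no posterior can improve the exponent $\alpha$ with a leading constant below $K_p$. The constant is sharp: for the $\ell_p$ distance, every larger one is attained with remainder of order $(\log M/n)^{1/2}$ on models with $M$ elements. The critical constants of the discrepancies with exponent $\alpha$ fill exactly the interval $[K_p,3]$. The Wasserstein-1 distance on $[0,1]^d$, $d\ge3$, lies at its upper end.

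**Keywords:** ABC, integral probability semimetrics, minimax lower bound, model misspecification, Rademacher complexity, Wasserstein distance.

## 1. Introduction

Summary-free ABC retains the parameter values whose synthetic samples have an empirical distribution close to the observed one under a discrepancy $\mathcal D$ (e.g., Bernton et al., 2019). Legramanti, Durante and Alquier (2025) gave a single theory for all integral probability semimetrics (IPS) generated by a bounded class $\mathfrak F$ with vanishing Rademacher complexity $\mathfrak R_n$. Let $\mu^*$ be the data generating process, let $\{\mu_\theta\}$ be the model, and put $\varepsilon^*=\inf_\theta\mathcal D(\mu_\theta,\mu^*)$. Under a prior mass condition and with a suitable threshold, their Theorem 3.3 shows that the ABC posterior concentrates on
$$\{\theta:\ \mathcal D(\mu_\theta,\mu^*)\le C\varepsilon^*+r_n\},\tag{1}$$
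with $C=1$ and with $r_n$ of order $\mathfrak R_n$ up to logarithms. The bound is uniform in $\mu^*$. For the maximum mean discrepancy (MMD) with a bounded kernel the rate is essentially parametric. For richer classes it is a slower power $n^{-\alpha}$, such as $n^{-1/d}$ for the Wasserstein-1 distance in dimension $d\geq3$.

This slow rate can be avoided at a price. On a finite model, the minimum distance argument of Yatracos (1985) gives (1) with $C=3$ and $r_n$ of order $n^{-1/2}$ for every bounded class; see Devroye and Lugosi (2001), and Baraud (2021) for other losses. To know how far the Rademacher bound can be improved, one must therefore understand the constants between 1 and 3. Could an inflation of $\varepsilon^*$ by one percent already remove the curse of dimensionality?

The closest results concern classes that cannot be learned uniformly at any rate. Bousquet, Kane and Moran (2019) proved that the factor 3 is optimal for selecting a hypothesis in total variation. Aiyer et al. (2026a) extended this to all binary classes of infinite VC dimension, and Aiyer et al. (2026b) to all bounded classes with infinite fat-shattering dimension at some scale. These are the classes with $\mathfrak R_n\not\to0$. For all other classes the factor 1 is attainable, and this dichotomy does not say how the rate depends on the factor. Rate lower bounds are known for estimating particular distances (Jiao, Han and Weissman, 2018; Liang, 2019; Niles-Weed and Rigollet, 2022). Bun, Desai and Ferreira Pinto (2026) relate identity testing against a binary class to its Rademacher complexity, up to a quadratic gap in sample size. To our knowledge, the constant at which the Rademacher rate can first be beaten has not been identified.

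This article identifies it. Section 2 introduces a constant $K_p$ through an extremal problem for real random variables. Section 3.1 shows that for every bounded class with exponent $\alpha=1-1/p<1/2$, no procedure can improve that exponent in (1), uniformly over finite models, while keeping $C<K_p$. Section 3.2 shows that for $\ell_p$ distances between bounded summaries, every $C>K_p$ is compatible with the parametric rate. For the $\ell_p$ distance between probability mass functions, the optimal exponent thus jumps from $\alpha$ to $1/2$ at $C=K_p$. In contrast with total variation, two-point models do not reveal this constant when $1<p<2$ (Section 3.3). Section 4 determines all possible critical constants and treats the Wasserstein-1 distance. Proofs are in the Appendix.

## 2. Integral probability semimetrics and critical constants

Let $\mathfrak F$ be a class of measurable functions on $\mathcal Y$, for which the suprema below are measurable. For a finite signed measure $\eta$, write $\|\eta\|=\sup_{f\in\mathfrak F}|\int f\,d\eta|$. The associated IPS is $\mathcal D(\mu,\nu)=\|\mu-\nu\|$.

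**Definition 2.1 (Rademacher exponent).** For $x_i$ i.i.d. from $\mu$ and independent uniform signs $\epsilon_i$, let
$$\mathfrak R_{\mu,n}=\frac1n\,\mathbb E\Big\|\sum_{i\le n}\epsilon_i\delta_{x_i}\Big\|,\qquad \mathfrak R_n=\sup_\mu\mathfrak R_{\mu,n},\qquad \alpha(\mathfrak F)=\liminf_{n\to\infty}\frac{\log(1/\mathfrak R_n)}{\log n}.$$

**Example 2.2 (Wasserstein-1 distance).** Let $\mathfrak F$ consist of the 1-Lipschitz functions on $[0,1]^d$ that vanish at the origin. For $d\ge3$ it is classical that $\mathfrak R_n\asymp n^{-1/d}$ (Dudley, 1969).

**Example 2.3 ($\ell_r$-discrepancies).** Let $1\le r\le2$, with conjugate exponent $q$. Let $\phi:\mathcal Y\to\ell_r$ be a sequence of measurable summaries with $\sup_y\|\phi(y)\|_r= b<\infty$. The class $\{\langle g,\phi(\cdot)\rangle:\|g\|_q\le1\}$ generates
$$\mathcal D(\mu,\nu)=\Big\|\int\phi\,d\mu-\int\phi\,d\nu\Big\|_r.$$
For $r=2$ this is an MMD with bounded kernel. For $\mathcal Y=\mathbb N$ and $\phi(y)=e_y$, the $y$-th unit vector, it is the $\ell_r$ distance between mass functions. The latter has exponent $1-1/r$; see Section 4.

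By a *posterior* we mean any Markov kernel $\Pi$ from the observations $y_{1:n}$ to the parameter space. It may depend on $n$, on $\mathfrak F$ and on the whole model. This includes ABC with any summaries, any data-driven threshold and unlimited simulation. For a given model, write
$$\mathcal L_n(\Pi;C,r)=\sup_{\mu^*}\ \mathbb E_{\mu^*}\,\Pi\{\theta:\mathcal D(\mu_\theta,\mu^*)>C\varepsilon^*+r\}.$$

**Definition 2.4 (Critical constant).** A pair $(C,\beta)$ is *attainable* if, for every integer $M$ and every $\delta>0$, there is $A<\infty$ with the following property. For every $n$, every model with $M$ elements admits a posterior with $\mathcal L_n(\Pi;C,An^{-\beta})\le\delta$. When $\alpha(\mathfrak F)<1/2$, the *critical constant* is
$$\mathsf C(\mathfrak F)=\inf\{C\ge1:\ (C,\beta)\text{ is attainable for some }\beta>\alpha(\mathfrak F)\}.$$

For a bounded class, minimizing $\mathcal D(\mu_\theta,\hat\mu_{y_{1:n}})$ attains $(1,\beta)$ for every $\beta<\alpha(\mathfrak F)$. The pair $(3,1/2)$ is always attainable; the argument is recalled in the proof of Theorem 3.2. Hence $1\le\mathsf C(\mathfrak F)\le3$.

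In the next definition, $\|\cdot\|_p$ is the $L_p$ norm of a random variable.

**Definition 2.5.** For $1\le p\le2$, let
$$K_p=\sup\frac{\|Y+V\|_p}{\|Y+V'\|_p},$$
where the supremum is over finite-valued real random variables with $\mathbb E[Y\mid V,V']=0$ and $\|V\|_p=\|V'\|_p=1$.

One can think of $V$ and $V'$ as the detectable errors of two candidate distributions, which have equal size. The variable $Y$ is fine structure of $\mu^*$ that the sample cannot reveal. The ratio measures how much this hidden structure can favor one candidate.

**Lemma 2.6.** *The map $p\mapsto K_p$ is continuous and strictly decreasing on $[1,2]$. Moreover $K_1=3$, $K_2=1$, and*
$$2^{2/p-1}\le K_p\le3^{2/p-1}.$$

## 3. Limits to the concentration of discrepancy-based posteriors

The results below rely on two assumptions:

(I) the data $y_{1:n}$ are i.i.d. from $\mu^*$;

(II) $b:=\sup_{f\in\mathfrak F}\|f\|_\infty$ is finite and positive.

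### 3.1. Lower bound for leading constants below $K_p$

**Theorem 3.1.** *Assume (I)–(II) and $\alpha=\alpha(\mathfrak F)<1/2$. Let $p=1/(1-\alpha)$ and $1\le C<K_p$. There are an integer $M$ depending only on $(\alpha,C)$, an infinite set of sample sizes, and a sequence $r_n=n^{-\alpha+o(1)}$, such that for each of these sample sizes some model with $M$ elements satisfies*
$$\inf_\Pi\ \mathcal L_n(\Pi;C,r_n)\ \ge\ \frac1{2M}.\tag{2}$$
*In particular, $\mathsf C(\mathfrak F)\ge K_p$.*

*If $\mathfrak R_n\asymp n^{-\alpha}$, then (2) holds for all large $n$, with $r_n=c\,(n\log n)^{-\alpha}$ for some $c>0$.*

*In both cases, the supremum defining $\mathcal L_n$ may be restricted to those $\mu^*$ with $|\varepsilon^*-e_n|\le bn^{-1/2}$, where $e_n$ is a number known to the posterior.*

The theorem uses no property of $\mathfrak F$ other than its Rademacher complexity. For example, under any discrepancy with exponent $1/4$, a polynomial improvement of the rate requires multiplying $\varepsilon^*$ by at least $\sqrt2$. If $\mathfrak R_n$ vanishes more slowly than every power of $n$, then any polynomial rate requires the full factor 3.

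The last assertion matters for ABC because the thresholds in Legramanti, Durante and Alquier (2025) are centered at $\varepsilon^*$. Knowing $\varepsilon^*$ to within $bn^{-1/2}$, which is finer than the slack in those thresholds, does not help. The uniform prior on the models in (2) also meets their prior mass condition, with constants independent of $n$.

The proof first builds, for an arbitrary $\mathfrak F$, random perturbations on which $\mathcal D$ behaves almost exactly like an $L_p$ norm. This step is inspired by the theorems of Krivine (1976) and Maurey and Pisier (1976) on $\ell_p$ subspaces of normed spaces. Here the perturbations must also consist of many small independent masses, at a prescribed sample size. Next, the model is arranged in a cycle, so that each element is much worse than its successor for some hidden fine structure. Finally, these structures are made statistically indistinguishable by moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Wu and Yang, 2016).

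### 3.2. Parametric rate for leading constants above $K_r$

**Theorem 3.2.** *Assume (I), and let $\mathcal D$ be an $\ell_r$-discrepancy with $1<r\le2$. For every model with $M$ elements and all $\eta,\delta\in(0,1)$, there is an estimator $\hat\theta$ such that, for every $\mu^*$, with probability at least $1-\delta$,*
$$\mathcal D(\mu_{\hat\theta},\mu^*)\le(K_r+\eta)\,\varepsilon^*+\frac{c_r\,b}{\eta}\Big(\frac{\log(2M/(\eta\delta))}{n}\Big)^{1/2}.$$
*The constant $c_r$ depends only on $r$.*

For the $\ell_p$ distance between mass functions, Theorems 3.1 and 3.2 give $\mathsf C(\mathfrak F)=K_p$. The constant in Theorem 3.1 is therefore best possible.

Theorem 3.2 also covers parametric models that have an $n^{-1/2}$-net of polynomial size under $\mathcal D$. Applying it to the net gives the radius $(K_r+\eta)\varepsilon^*+O((\log n/n)^{1/2})$.

The estimator is not a rejection sampler. It works in $O(\eta^{-2})$ rounds, each of which evaluates $M$ scalar summaries on a fresh batch of data. These summaries either certify the current candidate or improve an auxiliary approximation of $\mu^*$, through the $p$-norm update of Grove, Littlestone and Schuurmans (2001). Adaptive queries were also used for total variation by Bousquet, Kane and Moran (2019). The model enters only through the means $\int\phi\,d\mu_\theta$, so no likelihood is evaluated. We make no claim about computational cost.

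### 3.3. Role of the assumptions

The hard models in Theorem 3.1 depend on $n$, as the uniformity in Definition 2.4 allows. They are also misspecified. This is unavoidable, since the factor 3 costs nothing when $\varepsilon^*=0$.

For total variation, the optimal factor already appears with two hypotheses. The next result shows that this fails for $1<r<2$, so the larger models in Theorem 3.1 are needed. Let
$$\kappa_r=\sup\frac{\|Y+1\|_r}{\|Y-1\|_r},$$
where the supremum is over finite-valued $Y$ with mean zero.

**Proposition 3.3.** *Let $1<r<2$. Then $\kappa_r<K_r$. Under (I), for every $\ell_r$-discrepancy and every two-point model, an estimator based on one summary satisfies*
$$\mathcal D(\mu_{\hat\theta},\mu^*)\le\kappa_r\varepsilon^*+4b\,(2\log(2/\delta)/n)^{1/2}$$
*with probability at least $1-\delta$, for every $\mu^*$ and every $\delta\in(0,1)$.*

## 4. Critical constants of the Wasserstein-1 and summary-based distances

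A given discrepancy may have a larger critical constant than its exponent requires. This happens when it contains a large copy of $\ell_r$ with $r<p$.

**Proposition 4.1.** *Assume (I)–(II), and let $1\le r<2$ and $1\le C<K_r$. There are $M$, $n_0$ and $c>0$, depending only on $(r,C)$, with the following property. Suppose that $n\ge n_0$, and that for some $\varrho>0$ and some points $x_j,x_j'$,*
$$\Big\|\sum_{j\le n}t_j(\delta_{x_j}-\delta_{x'_j})\Big\|=\varrho\,\|t\|_r\qquad\text{for all }t\in\mathbb R^n.$$
*Then (2) holds for some model with $M$ elements, with $r_n=c\,\varrho\,n^{1/r-1}/\log^2n$.*

**Corollary 4.2.** *Under (I), the Wasserstein-1 distance on $[0,1]^d$, $d\ge3$, has critical constant 3. For every $1\le C<3$, (2) holds for all large $n$ with $r_n=c\,n^{-1/d}/\log^2n$.*

Thus the exponent $1/d$ in the uniform guarantee for Wasserstein ABC cannot be improved by any method, even if $\varepsilon^*$ is replaced by $2.99\,\varepsilon^*$.

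Intermediate values come from weighted summaries. For $1\le r\le p<2$, let $\mathfrak F_{r,p}$ be the class of Example 2.3 on $\mathcal Y=\{1,2,\dots\}$ with
$$\phi(y)=2^{-j(1/r-1/p)}\,e_y\qquad\text{for }2^j\le y<2^{j+1}.$$
The class $\mathfrak F_{p,p}$ generates the plain $\ell_p$ distance.

**Corollary 4.3.** *Let $0\le\alpha<1/2$ and $p=1/(1-\alpha)$. For $1\le r\le p$, the class $\mathfrak F_{r,p}$ has $\mathfrak R_n\asymp n^{-\alpha}$ and critical constant $K_r$. Consequently, under (I)–(II),*
$$\{\mathsf C(\mathfrak F):\ \alpha(\mathfrak F)=\alpha\}=[K_p,\,3].$$

## 5. Discussion

The Rademacher complexity determines the polynomial rate of uniform concentration. It also determines the sharp range of leading constants over which that rate is optimal for every discrepancy with the same exponent. The factor 3 for total variation and the factor 1 for MMD (Chérief-Abdellatif and Alquier, 2022) are the two ends of the curve $K_p$.

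Several questions remain open. We have no closed form for $K_p$ when $1<p<2$, and we have not determined the optimal remainder at $C=K_p$ itself. It would also be useful to know whether Theorem 3.2 can be matched by rejection ABC with a moderate number of fixed summaries.

## Appendix A. Auxiliary lemmas

Throughout, $c$ and $c'$ denote positive constants whose values may change between occurrences. Indices in $\mathbb Z_M=\{1,\dots,M\}$ are taken modulo $M$.

The first lemma closes a single comparison into a cycle. Its product construction resembles the one used for entanglement catalysts by Duan et al. (2005).

**Lemma A.1.** *Let $1\le p\le2$ and $C<K_p$. There are $M$ and finite-valued random variables $u=(u_\theta)_{\theta\in\mathbb Z_M}$ and $(X_\omega)_{\omega\in\mathbb Z_M}$ such that:*

1. *$\mathbb E[X_\omega\mid u]=0$;*
2. *the law of $(X_\omega,u_\omega,u_{\omega+1},\dots,u_{\omega+M-1})$ does not depend on $\omega$;*
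3. *$\|X_\omega+u_\omega\|_p>C\|X_\omega+u_{\omega+1}\|_p$, and both norms are at least 1.*

*Proof.* Take $(Y,V,V')$ as in Definition 2.5 with ratio above $C$. By Jensen's inequality, both $\|Y+V\|_p$ and $\|Y+V'\|_p$ are at least 1. Let $(Y_i,V_i,V_i')$, $i<M$, be independent copies. For $i\le M$ put
$$v_i=\prod_{j<i}V'_j\prod_{i\le j<M}V_j.$$
For $i<M$ put $R_i=\prod_{j<i}V_j'\prod_{i<j<M}V_j$ and $\tilde Y_i=R_iY_i$, and set $\tilde Y_M=0$. For $i<M$ we then have
$$(\tilde Y_i,v_i,v_{i+1})=R_i\,(Y_i,V_i,V_i'),$$
where $R_i$ is independent of the triple and $\|R_i\|_p=1$.

Let $I$ be uniform on $\mathbb Z_M$ and independent of the rest. Set $u_\theta=v_{\theta+I}$ and $X_\omega=\tilde Y_{\omega+I}$. The first two claims follow. Moreover,
$$\|X_\omega+u_\omega\|_p^p=\frac{(M-1)\|Y+V\|_p^p+1}{M},\qquad \|X_\omega+u_{\omega+1}\|_p^p=\frac{(M-1)\|Y+V'\|_p^p+1}{M}.$$
The third claim follows for large $M$. ∎

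**Lemma A.2.** *For every $B\ge1$ there is $c_B$ such that the following holds for all integers $k\geq1$ and all $Q\ge c_B$. Every $X$ with $\mathbb EX=0$ and $|X|\le B$ can be coupled with a variable $\xi$ such that:*

1. *$\mathbb E\xi=0$, and the first $k$ moments of $\xi$ do not depend on the law of $X$;*
2. *$-B-1\le\xi\le Qk^2$;*
3. *$|\xi-X|\le c_B/Q+2QJ^2$, where $J$ takes values in $\{0,\dots,k\}$ and $\mathbb P(J=i)\le c_BQ^{-2}i^{-8}$ for $i\ge1$.*

*In particular, $\mathbb E\xi^2$ is bounded in terms of $B$ alone.*

*Proof.* Consider the nodes $\{0,\frac14,\frac12,\frac34\}\cup\{1,4,\dots,k^2\}$. They are the zeros of
$$w(z)=z(z-\tfrac14)(z-\tfrac12)(z-\tfrac34)\prod_{i\le k}(1-z/i^2).$$
The Lagrange polynomial at the node $t$ is $\ell_t(z)=w(z)/\{(z-t)w'(t)\}$. We have
$$\prod_{j\le k,\ j\ne i}\Big|1-\frac{i^2}{j^2}\Big|=\frac{(k-i)!\,(k+i)!}{2\,(k!)^2}\ge\frac12,\qquad \prod_{j\ge1}\Big(1-\frac{3}{4j^2}\Big)>0.$$
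Hence $|w'(t)|\ge c(1+t)^3$ at every node, uniformly in $k$. On the circle $|z|=1/8$, the function $w$ is bounded uniformly in $k$, and $|z-t|\ge(1+t)/10$. Cauchy's estimates therefore give
$$|\ell_t(z)-\ell_t(0)-\ell_t'(0)z|\le c|z|^2(1+t)^{-4}\qquad\text{for }|z|\le1/16.$$
Let $Q\ge16B$. Since $\mathbb EX=0$, the numbers $d_t=\mathbb E\ell_t(X/Q)-\ell_t(0)$ satisfy
$$|d_t|\le\bar d_t:=cB^2Q^{-2}(1+t)^{-4}.$$

For every polynomial $g$ of degree at most $k$, interpolation gives $\mathbb Eg(X)-g(0)=\sum_td_t\,g(Qt)$. Hence the nonnegative measure
$$\mathrm{Law}(X)+\sum_t(\bar d_t-d_t)\,\delta_{Qt}$$
integrates $g$ to $g(0)+\sum_t\bar d_t\,g(Qt)$, which does not depend on $X$.

Normalize this measure. A variable $\xi'$ with the normalized law is obtained by replacing $X$ with $Qt$ on an independent event of probability at most $2\bar d_t$, for each node $t$. Its mean lies in $[0,c_B/Q]$ for a suitable $c_B\ge16B$. Put $\xi=\xi'-\mathbb E\xi'$. Take $J=0$ if there is no replacement, $J=1$ for a node $t\le1$, and $J=i$ for the node $t=i^2$. ∎

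The next estimate is standard in moment matching.

**Lemma A.3.** *Let $\mathsf P_z$ be the law of finitely many independent Poisson variables with means $\lambda_i+z\eta_i$, where $\lambda_i>0$. Let $\zeta,\zeta'\in[-R,R]$ have the same first $k$ moments and keep these means nonnegative. If $I=\sum_i\eta_i^2/\lambda_i$ satisfies $IR^2\le k/e^3$, then $\mathrm{TV}(\mathbb E\mathsf P_\zeta,\mathbb E\mathsf P_{\zeta'})\le e^{-k}$.*

*Proof.* The likelihood ratios of $\mathsf P_z$ and $\mathsf P_{z'}$ with respect to $\mathsf P_0$ have inner product $e^{Izz'}$ in $L_2(\mathsf P_0)$. The squared distance between the two mixture densities in this space is therefore
$$\sum_{i>k}\frac{I^i}{i!}\big(\mathbb E\zeta^i-\mathbb E\zeta'^{\,i}\big)^2\le4\sum_{i>k}\Big(\frac{eIR^2}{i}\Big)^i\le4e^{-2k}.$$
Total variation is at most half of the distance. ∎

**Lemma A.4.** *Suppose that a random design determines a model $\{\mu_\theta\}_{\theta\in\mathbb Z_M}$ and, for each $\omega\in\mathbb Z_M$, a law for $\mu^*$. Given the design, let $P_\omega$ be the resulting marginal law of $y_{1:n}$, and let $\pi_\omega$ be the probability, under $\omega$, that*
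$$\mathcal D(\mu_\omega,\mu^*)>C\,\mathcal D(\mu_{\omega+1},\mu^*)+r\tag{3}$$
*fails. If $\mathbb E\sum_\omega\{\pi_\omega+\mathrm{TV}(P_\omega,P_1)\}\le1/(2M)$, then some design gives $\inf_\Pi\mathcal L_n(\Pi;C,r)\ge1/(2M)$.*

*Proof.* Fix a design for which the sum is at most $1/(2M)$. For any $\Pi$, some $\omega$ has $\mathbb E_{P_1}\Pi\{\omega\}\ge1/M$. Under that $\omega$, the expectation of $\Pi\{\omega\}$ on the event (3) is at least $1/(2M)$. On this event, $\mathcal D(\mu_\omega,\mu^*)>C\varepsilon^*+r$. ∎

If a further condition on $\mu^*$ is added to the event (3), the same proof restricts the supremum in $\mathcal L_n$ to those $\mu^*$ that satisfy it.

We now locate the $L_p$ structure. Fix $0\le\alpha<1/2$ and $p=1/(1-\alpha)$. Call an integer $l$ a *$(\gamma,A)$-peak* if
$$\mathfrak R_j\le A\,\mathfrak R_l\,(l/j)^\alpha\max\{j/l,\,l/j\}^\gamma\qquad\text{for all }j\ge1.\tag{4}$$
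This is a variant of the Pólya peaks of function theory. Given a peak $l$ and an integer $L$, put $m=Ll$ and choose $\mu$ with $\mathfrak R_{\mu,l}\ge\mathfrak R_l/2$. For an integrable real variable $W$, define
$$N(W)=\frac1{l\,\mathfrak R_l}\ \mathbb E\Big\|\sum_{j\le m}\epsilon_jW_j\delta_{x_j}\Big\|.$$
Here the $W_j$ are copies of $W$, the $x_j$ have law $\mu$, and all variables are independent.

The functional $N$ is a seminorm, is continuous in $L_1$, and depends only on the law of $|W|$. By the contraction principle, it is monotone in $|W|$. We need three further properties.

First, for $\lambda\ge1$,
$$\mathbb P(|W|>t)\le\lambda\,\mathbb P(|W'|>t)\ \text{ for all }t>0\quad\Longrightarrow\quad N(W)\le\lambda N(W').\tag{5}$$
To see this, let $\chi$ be an independent Bernoulli variable with mean $1/\lambda$. Jensen's inequality gives $N(W)\le\lambda N(\chi W)$, and $|\chi W|$ is stochastically smaller than $|W'|$.

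Second, suppose that $s=1/p-\gamma$ is positive, and put $H=AL^{1/p+\gamma}$. For every event $E$,
$$N(1_E)\le H\,\mathbb P(E)^s.\tag{6}$$
Indeed, $l\mathfrak R_lN(1_E)$ is the mean of $j\mathfrak R_{\mu,j}$ over $j\sim\mathrm{Bin}(m,\mathbb P(E))$. By (4), $j\mathfrak R_j\le A\,l\mathfrak R_l\,L^{2\gamma}(j/l)^s$ for $j\le m$. Jensen's inequality then gives (6).

Third,
$$N(1_E)\ge1/4\qquad\text{if }\mathbb P(E)=1/L.\tag{7}$$
This holds because $j\mathfrak R_{\mu,j}$ is nondecreasing in $j$, and a binomial variable with integer mean $l$ has median $l$.

**Lemma A.5.** *Given $B\ge1$ and $\tau>0$, there is $\gamma\in(0,1/p-1/2)$ with the following property. For every $A\geq1$, there are an integer $L$ and a bounded variable $U>0$ such that, at every $(\gamma,A)$-peak,*
$$N(U)\ge1/4,\qquad \big|N(UW)-\|W\|_p\,N(U)\big|\le\tau N(U).$$
*This holds for every $W$ independent of $U$ such that $\|W\|_p$ and all nonzero values of $|W|$ lie in $[1/B,B]$. The choices of $\gamma,L,U$ do not depend on $\mathfrak F$ or on the peak.*

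*Proof.* Let $\eta\in(0,1)$, to be chosen small in terms of $B$ and $\tau$. Choose $\gamma>0$ with
$$s=1/p-\gamma>\max\{1/2,\ 1/(p+\eta)\},\qquad 1/p+\gamma<1/(p-\eta).$$
Put $G(t)=t^{-p}\min\{t,1/t\}^\eta$, and let $Z$ be independent of $W$ with
$$\mathbb P(Z>t)=\min\{1,\ G(t)/L\}.$$
Then $Z\ge t_0:=L^{-1/(p-\eta)}$ and $\mathbb P(Z>1)=1/L$. Since $t_0H\to0$ as $L\to\infty$, we can fix $L$ with $Bt_0H\le\eta$.

For $v\in[1/B,B]$ and $t>0$,
$$B^{-\eta}v^pG(t)\le G(t/v)\le B^\eta v^pG(t).$$
Write $w=\|W\|_p$. Apply this inequality with $v=|W|$, on $\{W\ne0\}$, and with $v=w$. We obtain
$$\mathbb P(Z|W|>t)\le B^{2\eta}\,\mathbb P(wZ>t)\qquad(t>0),$$
$$\mathbb P(wZ>t)\le B^{2\eta}\,\mathbb P(Z|W|>t)\qquad(t\ge Bt_0).$$
The second bound uses $t/|W|\ge t_0$, so that the minimum with 1 is inactive. It extends to all $t>0$ if $wZ$ is replaced by $wZ\,1\{wZ>Bt_0\}$. By (5) and $N(1)\le H$,
$$N(ZW)\le B^{2\eta}wN(Z),\qquad wN(Z)\le B^{2\eta}N(ZW)+\eta.$$
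Therefore $|N(ZW)-wN(Z)|\le B(B^{2\eta}-1)N(Z)+\eta$.

For $T\ge1$, a dyadic decomposition and (6) give
$$N(Z\,1\{Z>T\})\le H\sum_{i\ge0}2^{i+1}T\,(2^iT)^{-(p+\eta)s}.$$
Since $(p+\eta)s>1$, this is at most $\eta$ for large $T$. Put $U=\min\{Z,T\}$. Then $N(U)\ge1/4$ by (7), and
$$|N(UW)-wN(U)|\le B(B^{2\eta}-1)\{N(U)+\eta\}+(2B+1)\eta.$$
The right side is at most $\tau N(U)$ for small $\eta$. ∎

The last lemma is the dual form of Definition 2.5.

**Lemma A.6.** *Let $1<r\le2$, with conjugate exponent $q$.*

1. *There is $\lambda\ge1$ such that, for all $v,v'\in\mathbb R$ and all finite-valued $Y$ with mean zero,*
$$\mathbb E|Y+v|^r-K_r^r\,\mathbb E|Y+v'|^r\le\lambda\,(|v|^r-|v'|^r).\tag{8}$$
2. *If $u,u'\in\ell_r$ and $\|u\|_r\le\|u'\|_r$, there is $g$ with $\|g\|_q\le1$ such that*
$$\|h+u\|_r\le K_r\|h+u'\|_r+4\langle g,h\rangle_+\qquad\text{for all }h\in\ell_r.\tag{9}$$

*Proof.* For a triple $(Y,v,v')$, let $a$ be the left side of (8), and let $d=|v|^r-|v'|^r$. If $d=0$, then $a\le0$ by Definition 2.5. If two triples have $d_1>0>d_2$, mix them with weights proportional to $|d_2|$ and $d_1$. The mixture has $\|V\|_r=\|V'\|_r$, so Definition 2.5 gives $a_1/d_1\le a_2/d_2$. Hence $\lambda=\sup_{d>0}a/d$ is finite and satisfies (8). The triple $(0,1,0)$ shows that $\lambda\ge1$.

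Now fix $v,v'$ and put
$$F(x)=|x+v|^r-K_r^r|x+v'|^r-\lambda(|v|^r-|v'|^r).$$
Applying (8) to $Y=0$ and to two-point variables gives $F(0)\le0$ and $F(x)/x\le F(x')/x'$ whenever $x>0>x'$. So there is $\Gamma(v,v')$ with $F(x)\le\Gamma(v,v')\,x$ for all $x$, and we may take $\Gamma(0,0)=0$. Evaluating at $x=\pm(|v|+|v'|)$ shows that $|\Gamma(v,v')|\le c(|v|+|v'|)^{r-1}$.

The sequence $\Gamma=(\Gamma(u_i,u_i'))_i$ therefore belongs to $\ell_q$. Summing over coordinates,
$$\|h+u\|_r^r-K_r^r\|h+u'\|_r^r\le\langle\Gamma,h\rangle.$$
Let $g=\Gamma/\|\Gamma\|_q$, or $g=0$ if $\Gamma=0$. Then (9) holds when $\langle g,h\rangle\le0$. Otherwise, take a unit vector $z$ with $\langle g,z\rangle=1$, apply that case to $h-\langle g,h\rangle z$, and use $1+K_r\le4$. ∎

## Appendix B. Proofs of theorems, corollaries and propositions

**Proof of Lemma 2.6.** On finite probability spaces, consider the operators $\mathrm{Id}-P+SP$. Here $P$ is the conditional expectation given a partition, and $S$ is induced by a probability-preserving permutation of its cells.

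We claim that $K_p$ is the supremum of the $L_p$ norms of these operators. Given $W$ with $PW\ne0$, take $Y=W-PW$, $V'=PW$ and $V=SPW$, and rescale. This shows that each norm is at most $K_p$. Conversely, in the proof of Lemma A.1, use the partition generated by $I$ and the pairs $(V_i,V_i')$, and let $S$ shift $I$ by $-1$. The operator then maps $X_\omega+u_{\omega+1}$ to $X_\omega+u_\omega$, which proves the claim.

Each operator is an isometry of $L_2$ and has norm at most 3 on $L_1$. By the Riesz convexity theorem, the logarithm of its norm is a convex function of $1/p$, and this function is continuous. Hence $K_2=1$ and $K_p\le3^{2/p-1}$. Moreover, $\log K_p$ is convex and lower semicontinuous in $1/p\in[1/2,1]$, so it is continuous.

For the lower bound, take $V=1$ and $V'=-1$. Let $Y=1-1/t$ with probability $t$, and $Y=1$ otherwise. The choice $t=1/4$ gives the ratio $2^{2/p-1}$. For $p=1$ and $t\le1/2$ the ratio is $3-4t$, so $K_1=3$. Finally, a convex function that vanishes at $1/2$ and is positive on $(1/2,1]$ is strictly increasing. ∎

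**Proof of Theorem 3.1.** Take $M$, $u$ and $X_\omega$ from Lemma A.1, and put
$$\Delta=\|X_\omega+u_\omega\|_p-C\|X_\omega+u_{\omega+1}\|_p>0,\qquad\tau=\Delta/16.$$
Choose $B$ so that it bounds all $|u_\theta|$ and $|X_\omega|$, and so that $X_\omega+u_\omega$ and $X_\omega+u_{\omega+1}$ are admissible in Lemma A.5. Let $\gamma$ be given by that lemma. Fix $A$, and take the corresponding $L$ and $U$.

In Steps 1–3 we show that, for some $c_0,c_1>0$ and every sufficiently large $(\gamma,A)$-peak $l$, the bound (2) holds with
$$n=\lfloor c_0\,l/\log l\rfloor,\qquad r_n=c_1\mathfrak R_l.\tag{10}$$
It then also holds for every smaller sample size, since a posterior may ignore observations. Limits are taken as $l\to\infty$. Because $\mathfrak R_1=b$ and $\alpha+\gamma<1/2$, inequality (4) at $j=1$ gives
$$b\,l^{-1/2}=o(\mathfrak R_l).\tag{11}$$

*Step 1: the construction.* Let $m=Ll$, $k=\lceil2\log m\rceil$ and $a=1/(2B+2)$. For $j\le m$, draw independently a point $x_j\sim\mu$, a copy $U_j$ of $U$, a uniform sign $\sigma_j$, and a copy $(u_{\theta j})_\theta$ of $u$. These variables form the design.

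Under $\omega$, draw $X_j$ from the conditional law of $X_\omega$ given $u=(u_{\theta j})_\theta$. Conditionally on the design, and independently over $j$, couple $\sigma_jX_j$ with a variable $\xi_j$ as in Lemma A.2. The constant $Q$ is fixed in Step 2. Define
$$\tilde\mu_\theta=\frac1{m\,\mathbb EU}\sum_{j\le m}U_j(1-a\sigma_ju_{\theta j})\,\delta_{x_j},\qquad \tilde\mu^*=\frac1{m\,\mathbb EU}\sum_{j\le m}U_j(1+a\xi_j)\,\delta_{x_j}.$$
All weights are positive. Let $\mu_\theta$ and $\mu^*$ be the normalized measures. The total masses have mean 1 and variance $O(1/m)$, so normalization moves each measure by $O_{\mathbb P}(b\,l^{-1/2})$ in $\|\cdot\|$.

*Step 2: the distances.* With $\rho_j=\xi_j-\sigma_jX_j$,
$$\tilde\mu^*-\tilde\mu_\theta=\frac{a}{m\,\mathbb EU}\Big\{\sum_j\sigma_jU_j(X_j+u_{\theta j})\,\delta_{x_j}+\sum_jU_j\rho_j\,\delta_{x_j}\Big\}.$$
The first sum has expected norm $l\mathfrak R_l\,N(U(X_\omega+u_\theta))$.

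The $\rho_j$ are i.i.d., centered, and independent of the pairs $(U_j,x_j)$. By symmetrization, the second sum has expected norm at most $2l\mathfrak R_l\|U\|_\infty N(\rho_1)$. By Lemma A.2 and (6),
$$N(\rho_1)\le H\Big\{\frac{c_B}{Q}+\sum_{i\ge1}2Qi^2\,(c_BQ^{-2}i^{-8})^s\Big\}\le c\,HQ^{1-2s}.$$
Since $s>1/2$, we can fix $Q$, independently of $l$, so that $2\|U\|_\infty N(\rho_1)\le\tau/4\le\tau N(U)$.

Put $S=a\,\mathfrak R_lN(U)/(L\,\mathbb EU)$, so that $S\ge c\,\mathfrak R_l$. Lemma A.5 gives, for $\theta\in\{\omega,\omega+1\}$,
$$\big|\,\mathbb E\|\tilde\mu^*-\tilde\mu_\theta\|-S\,\|X_\omega+u_\theta\|_p\,\big|\le2\tau S.$$
By the Efron–Stein inequality, the variance of the norm of an independent sum is at most the sum of the expected squared norms of its terms. Here this is $O(b^2/m)$. Hence, for every $\theta$,
$$\mathcal D(\mu_\theta,\mu^*)=\mathbb E\|\tilde\mu^*-\tilde\mu_\theta\|+O_{\mathbb P}(b\,l^{-1/2}).\tag{12}$$
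By (11), the last term is at most $\tau S$ in absolute value with probability tending to one. On that event, since $C<3$,
$$\mathcal D(\mu_\omega,\mu^*)-C\,\mathcal D(\mu_{\omega+1},\mu^*)\ge S(\Delta-12\tau)=S\Delta/4.$$
This proves (3) with $r=c_1\mathfrak R_l$, for a suitable $c_1>0$.

By the cyclic symmetry in Lemma A.1, the number $e_n=\min_\theta\mathbb E\|\tilde\mu^*-\tilde\mu_\theta\|$ is the same under every $\omega$. Since $n=o(l)$, (12) also gives $|\varepsilon^*-e_n|\le bn^{-1/2}$ with probability tending to one.

*Step 3: indistinguishability.* Fix the design. Given the $\xi_j$, consider independent Poisson counts with means $\Lambda_j(1+a\xi_j)$, where $\Lambda_j=4nU_j/(m\,\mathbb EU)$. Put $\Xi=Qk^2$, and apply Lemma A.3 to the $j$-th count with
$$\zeta=\xi_j-\Xi,\qquad R=2\Xi,\qquad\lambda=\Lambda_j(1+a\Xi),\qquad\eta=a\Lambda_j.$$
Then $IR^2\le4a\Xi\Lambda_j\le c\,nk^2/m$. This is at most $k/e^3$ if $c_0$ in (10) is small enough. Given the design, the $\xi_j$ are independent, and their first $k$ moments do not depend on $\omega$. The laws of the count vector under any two values of $\omega$ are therefore within $me^{-k}\le1/m$ in total variation.

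List the points $x_j$, with multiplicities equal to the counts, in uniformly random order. Given the design and the $\xi_j$, this is an i.i.d. sample from $\mu^*$ whose size is Poisson with mean $4n\tilde\mu^*(\mathcal Y)$. That size is at least $n$ with probability tending to one. Keeping the first $n$ points shows that $\mathbb E\,\mathrm{TV}(P_\omega,P_1)\to0$. Lemma A.4 now proves the claim at (10), including the restriction on $\varepsilon^*$.

*Step 4: existence of peaks.* If $\mathfrak R_n\asymp n^{-\alpha}$, every integer is a $(\gamma,A)$-peak for one fixed $A$. Taking $l=\lceil c\,n\log n\rceil$, with $c$ large, gives the second assertion of the theorem.

In general, put $\varphi(j)=\log(j^\alpha\mathfrak R_j)$, so that $\limsup_j\varphi(j)/\log j=0$. Choose $j_i\to\infty$ with $\varphi(j_i)=o(\log j_i)$. The function
$$j\mapsto\varphi(j)-\gamma|\log(j/j_i)|$$
tends to $-\infty$, so it has a maximizer $l_i$. By the triangle inequality, $\varphi(j)\le\varphi(l_i)+\gamma|\log(j/l_i)|$ for all $j$. Thus $l_i$ is a $(\gamma,1)$-peak. Also, for each $\epsilon>0$,
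$$\gamma|\log(l_i/j_i)|\le\varphi(l_i)-\varphi(j_i)\le\epsilon\log l_i+O(1)+o(\log j_i).$$
Hence $\log l_i\sim\log j_i$ and $\mathfrak R_{l_i}=l_i^{-\alpha+o(1)}$. Applying (10) along these peaks gives the first assertion.

Finally, taking $\delta<1/(2M)$ in Definition 2.4 shows that no pair $(C,\beta)$ with $\beta>\alpha$ is attainable. ∎

**Proof of Theorem 3.2.** Write $a_\theta=\int\phi\,d\mu_\theta$ and $a^*=\int\phi\,d\mu^*$, and let $\theta^*$ attain $\varepsilon^*$. Put $T=\lceil144(q-1)/\eta^2\rceil$. If $n\le T$, the result follows from $\mathcal D\le2b$.

Otherwise, split the data into $T+1$ batches of size at least $n/(4T)$. Let $\hat a_0,\dots,\hat a_T$ be the batch means of $\phi$. The procedure evaluates at most $M^2$ functionals on the first batch mean and at most $M$ on each later one. Each functional has norm at most 1 and depends only on earlier batches. By Hoeffding's inequality, with probability at least $1-\delta$, all these evaluations differ from their values at $a^*$ by at most
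$$e=b\,\{8T\log(4TM^2/\delta)/n\}^{1/2}.$$
We work on this event.

*Initialization.* Choose a norming functional for each difference $a_\theta-a_{\theta'}$. Let $\|\cdot\|_0$ be the maximum of the absolute values of these functionals, and let $\theta_0$ minimize $\|a_\theta-\hat a_0\|_0$. Then
$$\|a_{\theta_0}-a_{\theta^*}\|_r=\|a_{\theta_0}-a_{\theta^*}\|_0\le2\|a_{\theta^*}-\hat a_0\|_0\le2\varepsilon^*+2e.$$
So $h=a^*-a_{\theta_0}$ satisfies $\|h\|_r\le3\varepsilon^*+2e$. This is the classical argument. It shows that $(3,1/2)$ is attainable for every bounded class, if one uses functions in $\mathfrak F$ that attain each pairwise discrepancy to within $n^{-1/2}$.

*Iteration.* Let $\Psi(G)=\|G\|_q^2/2$. Its gradient takes values in $\ell_r$. Since $q\ge2$, it satisfies the standard smoothness inequality (see Ball, Carlen and Lieb, 1994)
$$\Psi(G+g)\le\Psi(G)+\langle g,\nabla\Psi(G)\rangle+(q-1)\|g\|_q^2/2.\tag{13}$$
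Set $G_1=0$. For $t=1,\dots,T$, proceed as follows.

1. Put $\bar a_t=a_{\theta_0}+\nabla\Psi(G_t)$, and let $\theta_t$ minimize $\|\bar a_t-a_\theta\|_r$.
2. For each $\theta$, let $g_{t,\theta}$ be the functional in (9) for $u=\bar a_t-a_{\theta_t}$ and $u'=\bar a_t-a_\theta$.
3. Let $v_t=\max_\theta\langle g_{t,\theta},\hat a_t-\bar a_t\rangle_+$, and let $g_t$ be a functional attaining the maximum.
4. Put $G_{t+1}=G_t+v_tg_t/(q-1)$.

The estimator $\hat\theta$ is the $\theta_t$ with the smallest $v_t$. Applying (9) at $a^*-\bar a_t$, with $\theta=\theta^*$, gives
$$\|a^*-a_{\theta_t}\|_r\le K_r\varepsilon^*+4(v_t+e)\qquad\text{for every }t.\tag{14}$$

Consider the potential
$$B_t=\|h\|_r^2/2-\langle G_t,h\rangle+\Psi(G_t).$$
It is nonnegative, and $B_1=\|h\|_r^2/2$. Note that $h-\nabla\Psi(G_t)=a^*-\bar a_t$, and that $\langle g_t,a^*-\bar a_t\rangle\ge v_t-e$ whenever $v_t>0$. Hence (13) gives
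$$B_{t+1}\le B_t-\frac{v_t(v_t-2e)}{2(q-1)}.$$
Summing over $t$ shows that some $t$ has $v_t(v_t-2e)\le(q-1)\|h\|_r^2/T$. Therefore
$$\min_tv_t\le2e+\frac{\eta}{12}\,(3\varepsilon^*+2e).$$
By (14), $\mathcal D(\mu_{\hat\theta},\mu^*)\le(K_r+\eta)\varepsilon^*+13e$, which has the stated form. ∎

**Proof of Proposition 3.3.** The example in the proof of Lemma 2.6 gives $\kappa_r>1$, and clearly $\kappa_r\le K_r$. The function
$$F(x)=|x+1|^r-\kappa_r^r|x-1|^r$$
is thus bounded above. Its least concave majorant is $\bar F(x)=\sup\mathbb EF(x+Y)$, over finite-valued $Y$ with mean zero.

By definition, $\bar F(0)\le0$. Since $\|Y+1\|_r\le\|Y-1\|_r+2$, the norms $\|Y-1\|_r$ stay bounded along a maximizing sequence for $\kappa_r$. Hence $\bar F(0)=0>F(0)$. A least concave majorant is affine on every interval where it exceeds the function, so $\bar F(x)=cx$ near zero. By concavity, $F(x)\le cx$ everywhere, and $c\ge F(1)>0$.

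Suppose that $\kappa_r=K_r$. Then (8), with $v=x+1$ and $v'=x-1$, gives
$$cx\le\lambda\{(1+x)^r-(1-x)^r\}$$
near zero. Both sides are odd, so equality holds. But the third derivative of the right side at zero is $2\lambda r(r-1)(r-2)\ne0$. This contradiction proves $\kappa_r<K_r$.

Now write the two model means as $a_1=\bar a-w$ and $a_2=\bar a+w$; we may assume $w\ne0$. By homogeneity,
$$|x+w_i|^r-\kappa_r^r|x-w_i|^r\le c\,\mathrm{sign}(w_i)|w_i|^{r-1}x.$$
Let $g$ be the norming functional of $w$. Summing over $i$ and arguing as for (9),
$$\|a^*-a_1\|_r\le\kappa_r\|a^*-a_2\|_r+4\langle g,a^*-\bar a\rangle_+.$$
The same holds with the indices exchanged and $g$ replaced by $-g$. Choose $\hat\theta=1$ if the sample mean of $\langle g,\phi(y_i)-\bar a\rangle$ is nonpositive, and $\hat\theta=2$ otherwise. Hoeffding's inequality completes the proof. ∎

**Proof of Proposition 4.1.** Apply Lemma A.1 with exponent $r$. The design consists of $n$ independent copies of $u$. Under $\omega$, draw the corresponding copies $X_j$ of $X_\omega$. Conditionally on the design, couple them with variables $\xi_j$ as in Lemma A.2, with $k=\lceil2\log n\rceil$. Put $a=1/(Qk^2)$ and
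$$\nu(t)=\frac1{2n}\sum_{j\le n}\big\{(1+at_j)\,\delta_{x_j}+(1-at_j)\,\delta_{x_j'}\big\}.$$
Then $\mu_\theta=\nu((-u_{\theta j})_j)$ and $\mu^*=\nu((\xi_j)_j)$ are probability measures, and
$$\mathcal D(\mu_\theta,\mu^*)=\frac{a\varrho}{2}\,n^{1/r-1}\Big(\frac1n\sum_j|\xi_j+u_{\theta j}|^r\Big)^{1/r}.$$

Since $\mathbb E\xi_j^2$ is bounded and $r<2$, the summands are uniformly integrable as $n$ varies. By the weak law of large numbers, the last factor equals $\|\xi_1+u_{\theta1}\|_r+o_{\mathbb P}(1)$. Lemma A.2 gives $\|\xi_j-X_j\|_r\le cQ^{1-2/r}$. For a large fixed $Q$, the event (3) therefore has probability tending to one, with remainder $c\,a\varrho\,n^{1/r-1}$.

With a Poisson sample size of mean $2n$, the two counts in the $j$-th pair have means $1\pm a\xi_j$. Lemma A.3 applies for large $n$, with $R=Qk^2$ and $IR^2=2$. As in Step 3 of the proof of Theorem 3.1, $\mathbb E\,\mathrm{TV}(P_\omega,P_1)\to0$. Lemma A.4 concludes the proof. ∎

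**Proof of Corollary 4.2.** Take $n$ points $x_j$ of a grid with spacing $h\asymp n^{-1/d}$, such that the points $x_j'=x_j+(h/3)e_1$ also lie in the cube. Clearly
$$\Big\|\sum_jt_j(\delta_{x_j}-\delta_{x_j'})\Big\|\le(h/3)\|t\|_1.$$
For the reverse inequality, set $f(x_j)=-f(x_j')=(h/6)\,\mathrm{sign}(t_j)$. Points in different pairs are at least $2h/3$ apart, so $f$ is 1-Lipschitz on these points and extends to a 1-Lipschitz function on the cube. Subtracting $f(0)$ does not change the integral. Proposition 4.1 now applies with $r=1$ and $\varrho=h/3$. ∎

**Proof of Corollary 4.3.** Let $Z_y=\sum_{i\le n}\epsilon_i1\{x_i=y\}$. This variable is integer-valued, with second moment $n\mu\{y\}$. Hence
$$\mathbb E|Z_y|^r\le\min\big\{n\mu\{y\},\ (n\mu\{y\})^{r/2}\big\}.$$
Use the first bound on the blocks with $2^j>n$. On the other blocks, use the second bound and Hölder's inequality. This gives
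$$(n\mathfrak R_{\mu,n})^r\le n^{r/p}+n^{r/2}\sum_{2^j\le n}2^{jr(1/p-1/2)}\le c\,n^{r/p}.$$

Conversely, let $\mu$ be uniform on the block with $n\le2^j<2n$. The number $S$ of points observed exactly once has mean at least $n/e$, and $S^{1/r}\ge S\,n^{1/r-1}$. Hence $n\mathfrak R_{\mu,n}\ge c\,n^{1/p}$, and so $\mathfrak R_n\asymp n^{-\alpha}$.

Next, choose $n$ disjoint pairs in the block with $2n\le2^j<4n$. They satisfy the hypothesis of Proposition 4.1 with $\varrho\asymp n^{1/p-1/r}$. For every $C<K_r$, this yields (2) with $r_n=c\,n^{-\alpha}/\log^2n$. Thus $\mathsf C(\mathfrak F_{r,p})\ge K_r$. The reverse inequality follows from Theorem 3.2 when $r>1$, and from the attainability of $(3,1/2)$ when $r=1$.

By Lemma 2.6, $K_r$ ranges over $[K_p,3]$ as $r$ ranges over $[1,p]$. Theorem 3.1 and the bound $\mathsf C(\mathfrak F)\le3$ exclude all other values. ∎
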